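# The Best Majority Vote of Random Perceptrons on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of random classifiers can be accurate even though each member is barely better than a coin. Muscarnera et al. obtained this behavior by letting $n$ random perceptrons vote with Gibbs weights. We determine how much any other choice of weights can gain, for standard Gaussian data in dimension $d$ labelled by a teacher perceptron. If $d\to\infty$, $n/d\to\infty$ and $n\le\exp(d^{1/10})$, the least classification error over all real weights is asymptotic in probability to $\sqrt{\tau d/(2\pi n)}$, where $\tau$ solves an explicit scalar equation. The Gibbs rule, with exact losses and at the proposed temperature, has $e$ in place of $\tau$. The optimal $\tau$ tends to $1-2/\pi$ for $d\ll n\ll d^3$, and then descends through the tails of the arcsine series, one step at each odd power of $d$. Within this range, the Gibbs rule is thus optimal up to a constant factor exactly when $n$ is polynomial in $d$. We also prove bounds for all $n\ge d\ge6$. In fixed dimension they place the decay exponent of the best error between $\frac12+\frac1{2d-4}$ and $\frac12+\frac{24}{d-5}$.

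## 1 Introduction

In a neural network whose first layer is random and frozen, everything known about the task is stored in the output weights. A minimal example was studied by Muscarnera, Loreti, Todeschini, Fumagalli and Regazzoni [1]. The rows $w_1,\dots,w_n$ of a Gaussian matrix $W\in\mathbb R^{n\times d}$ define perceptrons, and the network returns their weighted majority vote

$$\hat y_a(x)=\operatorname{sign}\Big(\sum_{i=1}^n a_i\operatorname{sign}(w_i\cdot x)\Big).\tag{1}$$

The weights in [1] are $a_i\propto\exp(-\beta\mathcal L(w_i))$, where $\mathcal L$ is the 0-1 loss. For isotropic Gaussian data and a linear teacher, that paper identifies $\beta^*=\pi\sqrt{d-2}$ as the best inverse temperature.

Tuning $\beta$ explores one curve in an $n$-dimensional space. How much accuracy lies off that curve? Could negative weights, or weights of very different magnitudes, change the rate at which the error decays? We answer these questions by minimizing the classification error over every $a\in\mathbb R^n$. The weights may depend on both $W$ and the teacher, so our lower bounds apply to every method of training the output layer, with any amount of data.

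Section 2 reviews earlier work. Section 3 gives the exact asymptotic error in high dimension and compares it with that of the Gibbs rule. Section 4 treats ensembles of arbitrary size, and Section 5 offers a physical reading of the results. The proofs are in the appendices.

## 2 Related work

Approximation by sampled neurons has mostly been studied under the squared loss. The rate $n^{-1/2}$ is classical [2], and it improves in fixed dimension when nearby neurons are grouped [3]. For random features of polynomial width, the approximation error is known up to an additive $o(1)$ [4, 5]. For a linear target and $n\gg d$, this says only that the error vanishes. Defilippis, Loureiro and Misiakiewicz [6] obtain multiplicative estimates for ridge regression under a concentration assumption on the features. Our equation (2) is their fixed point equation for the approximation limit, evaluated on the asymptotic spectrum of sign features.

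For classification, precise results describe minimizers of convex risks at linear [7] or quadratic [8] scaling. The replica calculation of Aguirre-López, Franz and Pastore [9] covers polynomial widths and treats the high-degree part of the activation as Gaussian noise. That heuristic suggests the constants found below. None of these works bounds the 0-1 loss of all weight vectors with relative accuracy as it tends to zero. Lower bounds for this loss are recognized to be harder than those for regression [10]. Moreover, bounds valid for every feature map cannot help here, since halfspaces are represented exactly by $d$ features. We know of no earlier lower bound of order $\sqrt{d/n}$ for the unrestricted vote (1).

Our proofs borrow three ideas from discrepancy theory [11]: bounded test functions, finite differences that remove low degrees, and matchings of nearby points. Rotating a pair of Gaussian vectors around a circle is also the device behind Kane's noise sensitivity bound [12].

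## 3 Optimal voting on Gaussian data

Let $x,w_1,\dots,w_n$ be independent $\mathcal N(0,I_d)$ vectors, and fix a unit teacher $w_*$. Define

$$\operatorname{err}(a)=\mathbb P_x\big[\hat y_a(x)\ne\operatorname{sign}(w_*\cdot x)\big],\qquad \mathcal E=\min_{a\in\mathbb R^n}\operatorname{err}(a),\qquad \mathcal E_+=\min_{a\ge0}\operatorname{err}(a).$$

These quantities depend on $W$. Ties count as errors, although the lower bounds use only strict errors when $a\neq0$. We write $X\simeq Y$ if $X/Y\to1$ in probability, and $X\ll Y$ if $X/Y\to0$. In this section we assume

$$d\to\infty,\qquad n/d\to\infty,\qquad \log n\le d^{1/10}.\tag{H}$$

We begin with an informal picture. Take $w_*=e_1$ and $m=d-1$. Write $x=(t,z)$ and $w_i=(\gamma_i,\chi_iv_i)$, with $\chi_i>0$ and $v_i\in\mathbb S^{m-1}$. The variables $\gamma_i,\chi_i,v_i$ are independent. With $b_i=\gamma_i/\chi_i$, the sum in (1) is

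$$F_t(z)=\sum_i a_i\operatorname{sign}(v_i\cdot z+tb_i).$$

A perfect vote would change sign at $t=0$. The actual vote has a residual $F_0(z)$ there, and grows in $t$ with slope about $\sqrt{2/\pi}\,a\cdot b$. Its error should be proportional to the ratio of residual to slope. One can cancel $o(n)$ spherical harmonics of $F_0$ at almost no cost in slope, so the error should be governed by the harmonics that are too numerous to cancel.

To state the result, let $p_k$ be the Taylor coefficients of $\frac2\pi\arcsin$, and let $T_K$ be their tails. All sums over degrees of spherical harmonics run over odd integers:

$$p_{2j+1}=\frac2\pi\,\frac{\binom{2j}{j}}{4^j(2j+1)},\qquad T_K=\sum_{k\ge K}p_k .$$

Let $B_k=\frac{2k+m-2}{k+m-2}\binom{k+m-2}{k}$ be the dimension of the space of harmonics of degree $k$ on $\mathbb S^{m-1}$. Let $\tau=\tau(n,d)$ be the unique positive solution of

$$\sum_k\frac{p_k}{\tau+np_k/B_k}=1.\tag{2}$$

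**Theorem 1.** *Under (H),*

$$\mathcal E\simeq\sqrt{\frac{\tau d}{2\pi n}}.$$

*The constant satisfies:*

*(i) $\tau\to T_K$ if $d^{K-2}\ll n\ll d^K$ for a fixed odd $K\ge3$;*

*(ii) $\tau\sim(2/\pi)^{3/2}\sqrt{\log(d/\log n)/\log n}$ if $\log n/\log d\to\infty$.*

Gibbs weights are positive. Positivity has an exact price: it wastes half of the ensemble.

**Theorem 2.** *Assume (H). In case (i) with $n\gg d^{K-2}\log d$, and in case (ii), we have $\mathcal E_+\simeq\sqrt2\,\mathcal E$.*

For comparison we evaluate the Gibbs rule itself.

**Proposition 3.** *Assume (H) and fix $\lambda>0$. The Gibbs weights with population losses and $\beta=\lambda\pi\sqrt{d-2}$ satisfy*

$$\operatorname{err}(a)\simeq\sqrt{\frac{e^{\lambda^2}}{\lambda^2}\cdot\frac d{2\pi n}}.$$

The minimum is at $\lambda=1$, as found in [1]. The value of the minimum differs from the normal approximation in Appendix A of [1], which would give an error exponentially small in $n/d$. The summands in that calculation share the test point and are not independent.

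If a rule has error $\sqrt{cd/(2\pi n)}$, it spends $cd/(2\pi\varepsilon^2)$ perceptrons to reach error $\varepsilon$. The limiting values of $c$ are as follows.

| Ensemble size | Gibbs at $\beta^*$ | Best nonnegative weights | Best real weights | Gibbs / best |
|---|---|---|---|---|
| $d\log d\ll n\ll d^3$ | $e$ | $0.727$ | $1-\frac2\pi\approx0.363$ | $7.48$ |
| $d^3\log d\ll n\ll d^5$ | $e$ | $0.515$ | $1-\frac7{3\pi}\approx0.257$ | $10.57$ |
| $d^5\log d\ll n\ll d^7$ | $e$ | $0.419$ | $1-\frac{149}{60\pi}\approx0.210$ | $12.97$ |

In case (ii) the ratio diverges, but no faster than $\sqrt{\log n}$.

The main difficulty is the lower bound. For arbitrary weights, $F_0$ need not be close to Gaussian. Its variance could come from rare inputs, which matter little to the 0-1 loss. We control this in two steps. First, the sum of a perceptron over a centered regular polygon with an odd number of vertices is always $\pm1$, and these signs are almost four-wise independent across perceptrons. This gives a rough bound for all weights (Appendix A). Second, the teacher overlaps $\gamma_i$ are Gaussian and independent of the $v_i$. From them we build one nearly bounded test function that gives the sharp constant for all weights at once (Appendix C).

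## 4 Ensembles of arbitrary size

The polygon argument does not need (H). For $n\ge d\ge6$, put

$$\ell=\frac{\log n}{-\log\big(1-n^{-12/(d-5)}\big)},\qquad\text{so that}\qquad 1\le\ell\le n^{12/(d-5)}\log n.$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n\ge d\ge6$,*

$$\mathbb P\Big[\mathcal E\ge\frac c{\ell^2}\sqrt{\frac dn}\Big]\ge1-\frac{10}n,\qquad\qquad \mathbb E\,\mathcal E\le C\,n^{-\frac1{2d-4}}\sqrt{\frac dn}.$$

The parameter $\ell$ is bounded when $n$ is polynomial in $d$, and it is $O(\log n)$ when $n\le e^d$. Thus even at exponential size, reweighting improves on $\sqrt{d/n}$ by at most a factor $O(\log^2n)$. In fixed dimension the exponent $1/2$ can be beaten, by an amount of order $1/d$.

These bounds are a property of voting. The merged perceptron $\operatorname{sign}((\sum_ia_iw_i)\cdot x)$, also considered in [1], can reproduce the teacher exactly as soon as $n\ge d$.

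## 5 Physical interpretation, open problems and conclusion

One may view $a_i$ as a charge placed at $v_i$, and $F_0$ as the field that these charges produce on the teacher's hyperplane. The field displaces the decision boundary. Gibbs charges are assigned independently of their positions, so the field fluctuates as in an ideal gas. Optimal charges screen each other: in case (i), their odd multipoles of order below $K$ vanish, and $T_K$ is the fraction of the fluctuation that survives. The ratio $e/\tau$ then splits into $e/2$ for the exponential profile, $2$ for positivity, and $1/\tau$ for the absence of screening.

Our optimal weights use the teacher. They show that the lower bound is attained, but we do not determine how many samples are needed to find them. We also leave open the exact exponent in fixed dimension, the constant beyond $n=\exp(d^{1/10})$, and the constant for nonnegative weights near odd powers of $d$. For polynomial ensembles in this model, an improvement on [1] by more than a constant factor requires changing the first layer or abandoning the weighted vote.

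## Appendix A. The polygon inequality

We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to $z\sim\mathcal N(0,I_m)$. Put $\hat z=z/|z|$, $\kappa=\sqrt{2/\pi}$ and $f_i(z)=\operatorname{sign}(v_i\cdot z)$, so that $F_0=\sum_ia_if_i$. The normal density and distribution function are $\varphi$ and $\Phi$.

We use hypercontractivity in the following form [13, 14]. A polynomial $P$ of degree at most $k$, on Gaussian space or on the sphere, satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$.

Let $L$ be the least odd integer with $L\ge4\ell$. Then $L\le6\ell$.

**Lemma 5.** *Let $n\ge d\ge6$. With probability at least $1-1/n$, every unit vector $a$ satisfies*

$$\mathbb E_z\min(|F_0|,\tfrac12)\ge\frac1{24L}.$$

*Proof.* The squared length of the projection of $v_i$ on a fixed four-dimensional space has law $\mathrm{Beta}(2,q)$, with $q=(d-5)/2$. It exceeds $1-y$ with probability at most $(1+q)y^q$. For $y=n^{-12/(d-5)}$ this is at most $n^{-5}$, and $1-y=n^{-1/\ell}$. By a union bound, with probability at least $1-1/n$, the projection of each $v_i$ on the span of any three others has length $r$ with $r^L\le n^{-2}$. Assume this event.

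For $(X,Y)\in\mathbb R^2$, set

$$\xi(X,Y)=\sum_{j=0}^{L-1}\operatorname{sign}\Big(X\cos\frac{2\pi j}L+Y\sin\frac{2\pi j}L\Big).$$

A generic half-circle contains $(L\pm1)/2$ of $L$ equally spaced points, so $\xi=\pm1$ almost everywhere. The function $\xi$ is odd and invariant under rotation by $2\pi/L$. Averaging a polynomial of degree below $L$ over these rotations makes it radial. Hence the Hermite expansion of $\xi$ contains only degrees at least $L$.

Let $z,z'$ be independent, and put $\xi_i=\xi(v_i\cdot z,v_i\cdot z')$. Condition on the projections of $z,z'$ on the span of $v_j,v_k,v_l$. By Mehler's formula [13], this multiplies the norm of the degree-$p$ component of $\xi_i$ by $r^p$. Therefore

$$|\mathbb E\,\xi_i\xi_j|\le n^{-2},\qquad|\mathbb E\,\xi_i\xi_j\xi_k\xi_l|\le n^{-2}\qquad\text{if }i\notin\{j,k,l\}.$$

Since $\sum|a_i|\le\sqrt n$, the variable $V=\sum a_i\xi_i$ has $\mathbb EV^2\ge1-1/n\ge5/6$ and $\mathbb EV^4\le3+1$. The Paley–Zygmund inequality gives $\mathbb P[|V|\ge\frac12]\ge(7/12)^2/4\ge1/12$.

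Finally, $V=\sum_jF_0(z_j)$, where each $z_j=z\cos(2\pi j/L)+z'\sin(2\pi j/L)$ is standard Gaussian. The function $\min(|\cdot|,\frac12)$ is subadditive, and the claim follows. ∎

*Proof of the lower bound in Theorem 4.* We have $\mathbb Eb_i^2=1/(d-3)$ and $\mathbb Eb_i^4=3/((d-3)(d-5))$. By Chebyshev's inequality, $|b|^2\le2n/(d-3)\le4n/d$ with probability at least $1-9/n$. Assume this and the event of Lemma 5, and let $|a|=1$.

For $t>0$ we have $\|F_t-F_0\|_1\le\kappa t\sum|a_ib_i|\le t|b|$. Pointwise,

$$\min\big((-F_0)_+,\tfrac12\big)\le\tfrac12\mathbf 1[F_t<0]+|F_t-F_0|.$$

Since $F_0$ is odd, taking expectations gives $\mathbb P_z[F_t<0]\ge1/(24L)-2t|b|$. This is at least $1/(48L)$ for $t\le t_0=\sqrt{d/n}/(192L)$. Thus $\operatorname{err}(a)\ge\varphi(1)t_0/(48L)$. ∎

## Appendix B. Linearization of the vote

In Appendices B–E we assume (H) and take $d$ large. Set

$$\Lambda=\sqrt{n/d},\qquad\epsilon=d^{-1/8},\qquad\eta=2\sqrt{\log n/n},\qquad J=\lceil3\log n/\log d\rceil .$$

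Define the normalized error and the slope by

$$R(a)=\sqrt{2\pi}\,\Lambda\operatorname{err}(a),\qquad s=\kappa\,a\cdot\gamma/\sqrt n.$$

Under (H), $\ell\sim\log n/\log(d/\log n)$. Thus $J=O(\ell)$ and $\ell=O(d^{1/10})$. Also $\ell=O(1+\log\Lambda/\log d)$, so $C^\ell=\Lambda^{o(1)}$ for every constant $C$.

Gaussian tail bounds and a union bound show that, with probability tending to one, $\max_i|\chi_i/\sqrt d-1|=O(\sqrt{\log n/d})$ and

$$\rho:=\max_{i\ne j}|v_i\cdot v_j|\le d^{-2/5},\quad\max_i|b_i|\le\eta\Lambda,\quad\Big|\frac b\Lambda-\frac\gamma{\sqrt n}\Big|\le d^{-1/4},\quad|\gamma|\le1.1\sqrt n.\tag{3}$$

On this event, $\rho^J\le1/n$ and $|b|\le2\Lambda$.

**Lemma 6.** *On the event (3), every unit vector $a$ satisfies*

$$R(a)\le\frac{\|F_0\|_1}{s-\epsilon}+n^{-1/5}\qquad\text{if }s>\epsilon,\tag{4}$$

$$R(a)\ge e^{-1/(2\Lambda)}\,\mathbb E_z\min\Big(\frac{|F_0|}r,\sqrt\Lambda\Big)-n^{-1/5}\qquad\text{if }r\ge s+\epsilon,\ r>0.\tag{5}$$

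*Proof.* We first show that

$$\mathbb P_{t,z}\big[|F_t-F_0-s\Lambda t|>\epsilon\Lambda|t|\big]=o(n^{-1/5}/\Lambda),\tag{6}$$

uniformly in $a$. Fix $0<|t|\le\sqrt{2\log n}$ and put $u=\Lambda|t|$. Write $F_t-F_0=\sum a_i\Delta_i(v_i\cdot z)$, where $\Delta_i$ equals $\pm2$ on an interval of length $|tb_i|$ and vanishes elsewhere. Then $\|\Delta_i\|_2^2\le2\eta u$.

The orthonormal Hermite polynomials obey $|H_k(y)|\le1.09e^{y^2/4}$ [15]. Hence each Hermite coefficient of $\Delta_i$ is at most $|tb_i|$ in absolute value. Let $\Delta^{(k)}$ be the degree-$k$ component of $F_t-F_0$. Since $\mathbb EH_k(v_i\cdot z)H_k(v_j\cdot z)=(v_i\cdot v_j)^k$, the terms with $i\ne j$ contribute at most $\rho^k(\sum|a_itb_i|)^2\le4\rho^ku^2$ to its squared norm. Therefore

$$\|\Delta^{(k)}\|_2\le(\eta+2\rho^{k/2})u,\qquad\sum_{k>J}\|\Delta^{(k)}\|_2^2\le2\eta u+4u^2/n.$$

We treat three ranges of degrees.

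*Degree zero.* We have $\Delta^{(0)}=\sum a_i(2\Phi(tb_i)-1)$. By (3) and Taylor's formula, it differs from $s\Lambda t$ by $O(d^{-1/4}+\log^2n/d)\,u\le\epsilon u/3$.

*Degrees $1$ to $J$.* Take $q=\log n$. Then $q^{J/2}\le n^{1/5}$ and $q\rho\le d^{-3/10}$. By hypercontractivity, the sum of these components has $L^q$ norm at most

$$\Big(Jn^{1/5}\eta+2\sum_{k\ge1}(q\rho)^{k/2}\Big)u=O(d^{-3/20})\,u=o(\epsilon u).$$

Its absolute value exceeds $\epsilon u/3$ with probability at most $e^{-q}=1/n$.

*Degrees above $J$.* By Chebyshev's inequality, the corresponding probability is at most $\min(1,Cd^{1/4}\eta/u)+Cd^{1/4}/n$.

Integrate over $t$, using $\mathbb P[|t|>\sqrt{2\log n}]\le2/n$. The total is $O(d^{1/4}/n+d^{1/4}\eta\log n/\Lambda)$. Since $d\le n$, this proves (6).

Outside the event in (6), $tF_t$ lies between the two values $tF_0+(s\pm\epsilon)\Lambda t^2$. For $r>0$ and fixed $z$,

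$$\mathbb P_t[tF_0+r\Lambda t^2<0]=\Phi\big(|F_0|/(r\Lambda)\big)-\tfrac12.$$

Both claims now follow from $\varphi(y_0)\min(y,y_0)\le\Phi(y)-\frac12\le\varphi(0)y$ for $y\ge0$, with $y_0=\Lambda^{-1/2}$. ∎

We will remove the truncation in (5) by means of

$$\mathbb E_z\min(|F_0|/r,\sqrt\Lambda)\ge\frac{\|F_0\|_1}r-\frac{\|F_0\|_2^2}{r^2\sqrt\Lambda}.\tag{7}$$

*Proof of Proposition 3.* The population loss is $\mathcal L(w_i)=\frac12-\frac1\pi\arctan b_i$. With probability tending to one, $\sqrt{d-2}\arctan b_i=\gamma_i+o(1)$ uniformly in $i$. Thus $a_i\propto(1+o(1))e^{\lambda\gamma_i}$. After normalizing $|a|=1$, the law of large numbers gives $s\to\kappa\lambda e^{-\lambda^2/2}$ and $\max a_i\to0$ in probability.

The vector $a$ is independent of the $v_i$, so $\mathbb E\|F_0\|_2^2=1$. Given independent $z,z'$, the pairs $(f_i(z),f_i(z'))$ are i.i.d. pairs of centered signs. Their correlation $\frac2\pi\arcsin(\hat z\cdot\hat z')$ tends to zero in probability. The Lindeberg theorem and bounded fourth moments give $\mathbb E|F_0(z)|\to\kappa$ and $\mathbb E|F_0(z)F_0(z')|\to\kappa^2$. Hence $\|F_0\|_1\to\kappa$ in probability. By (4), (5) and (7), $R(a)\to e^{\lambda^2/2}/\lambda$. ∎

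## Appendix C. Analytical construction of the lower bound

### C.1 A Gaussian test function

**Lemma 7.** *Fix the $v_i$ and bounded functions $g_1,\dots,g_n$. Put*

$$h=\sum_i\gamma_ig_i,\qquad\Gamma(z,z')=\sum_ig_i(z)g_i(z'),\qquad\sigma(z)^2=\Gamma(z,z).$$

*There is a random variable $\Theta\ge0$ with $\mathbb E_\gamma\Theta^2\le4n\|\Gamma\|_3^3+8n\|\sigma^2-1\|_3^3$ such that every unit vector $a$ satisfies*

$$\|F_0\|_1\ge\kappa\langle h,F_0\rangle-\Theta-\|\sigma^2-1\|_3\|F_0\|_2.$$

*Here the norm of $\Gamma$ is taken over independent $z,z'$.*

*Proof.* Put $h^\perp=\sigma\operatorname{sign}(h)-\kappa h$ and $\Theta^2=\sum_i\langle h^\perp,f_i\rangle^2$. By Cauchy–Schwarz,

$$\kappa\langle h,F_0\rangle-\Theta\le\langle\sigma\operatorname{sign}h,F_0\rangle\le\|F_0\|_1+\|\sigma-1\|_2\|F_0\|_2.$$

Since $|\sigma-1|\le|\sigma^2-1|$, this gives the stated inequality.

As a function of $\gamma$, $h$ is a Gaussian process with covariance $\Gamma$. Write $\sigma'=\sigma(z')$ and $\omega=\Gamma/(\sigma\sigma')$, with $\omega=0$ if $\sigma\sigma'=0$. The arcsine identity gives

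$$\big|\mathbb E_\gamma h^\perp(z)h^\perp(z')\big|=\tfrac2\pi\sigma\sigma'|\arcsin\omega-\omega|\le\sigma\sigma'|\omega|^3.$$

If $\sigma\sigma'\ge\frac12$, this is at most $4|\Gamma|^3$. Otherwise it is at most $\frac12\le4|\sigma^2-1|^3+4|\sigma'^2-1|^3$. Finally,

$$\Theta^2=\mathbb E_{z,z'}\Big[h^\perp(z)h^\perp(z')\sum_if_i(z)f_i(z')\Big],$$

and the inner sum has absolute value at most $n$. ∎

### C.2 Spherical harmonics

Let $Q_k$ be the Gegenbauer polynomial of $\mathbb S^{m-1}$ with $Q_k(1)=1$. We recall from [16] that $|Q_k|\le1$, that

$$\mathbb E_zQ_k(v\cdot\hat z)Q_l(v'\cdot\hat z)=\delta_{kl}\,Q_k(v\cdot v')/B_k,$$

and that $\operatorname{sign}=\sum_k\lambda_kB_kQ_k$ in $L^2$, where

$$|\lambda_{2j+1}|=\mathbb E|\hat z_1|\prod_{r=1}^j\frac{2r-1}{m+2r-1}.$$

Put $\tilde p_k=\lambda_k^2B_k$ and $\tilde T_K=\sum_{k\ge K}\tilde p_k$. For $k\le\sqrt d$, these formulas give $B_k=\frac{m^k}{k!}(1+O(k^2/d))$ and $\tilde p_k=p_k(1+O(k^2/d))$. Stirling's formula gives $p_k\asymp k^{-3/2}$ and

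$$T_K\sim(2/\pi)^{3/2}K^{-1/2}\qquad(K\to\infty).\tag{8}$$

Both $(p_k)$ and $(\tilde p_k)$ sum to one. Hence $\tilde T_K=T_K+O(K^{3/2}/d)\sim T_K$ when $K=O(\ell)$.

Fix an odd $K=O(\ell)$ with $K\ge3$. Let $\psi_i$ be $f_i$ with its harmonics of degree below $K$ removed, and let $G=\sum_{k\ge K}\tilde p_kQ_k$. Then

$$\langle\psi_i,\psi_j\rangle=\langle\psi_i,f_j\rangle=G(v_i\cdot v_j),\qquad\mathbb E_{v_i}\psi_i(z)\psi_i(z')=G(\hat z\cdot\hat z').$$

Since $B_k$ increases with $k$,

$$|G|\le G(1)=\tilde T_K,\qquad\mathbb E\,G(v_1\cdot v_2)^2\le\tilde T_K^2/B_K.\tag{9}$$

Hypercontractivity, applied to $f_i-\psi_i$, gives $\|\psi_i\|_6\le1+5^{K/2}=n^{o(1)}$.

Let $S\subseteq[n]$ be independent of $W$, with $\nu=|S|\ge n/3$. Apply Lemma 7 with $g_i=\psi_i/\sqrt{\nu\tilde T_K}$ for $i\in S$, and $g_i=0$ otherwise. For fixed $z,z'$, the value $\Gamma(z,z')$ is an average of $\nu$ i.i.d. variables with mean $G(\hat z\cdot\hat z')/\tilde T_K$ and third absolute moment at most $n^{o(1)}$. The Marcinkiewicz–Zygmund inequality and (9) give

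$$\mathbb E\|\Gamma\|_3^3\le C/B_K+n^{-3/2+o(1)},\qquad\mathbb E\|\sigma^2-1\|_3^3\le n^{-3/2+o(1)}.$$

Moreover, $\langle h,f_i\rangle=(\nu\tilde T_K)^{-1/2}\sum_{j\in S}G(v_i\cdot v_j)\gamma_j$. By (9), the terms with $j\ne i$ form a vector of expected squared length at most $n/B_K$. Therefore, uniformly over unit vectors $a$,

$$\|F_0\|_1\ge\kappa\sqrt{\frac{\tilde T_K}\nu}\sum_{i\in S}a_i\gamma_i-O_P\Big(\sqrt{\frac n{B_K}}+n^{-1/5}\Big)-O_P(n^{-2/5})\|F_0\|_2.\tag{10}$$

This inequality also holds for $S=\{i:\gamma_i>0\}$. Indeed, multiply each pair $(w_i,a_i)$ by an independent random sign. This preserves $F_0$ and each product $a_i\gamma_i$. The new matrix is Gaussian and independent of $S$, and $\nu\simeq n/2$.

### C.3 The bound for all weights

**Proposition 8.** *If $K=O(\ell)$ is odd and $\ell^3n/B_K\to0$, then*

$$\min_aR(a)\ge(1-o_P(1))\sqrt{T_K},\qquad\min_{a\ge0}R(a)\ge(1-o_P(1))\sqrt{2T_K}.$$

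*Proof.* Assume (3) and the event of Lemma 5. Let $|a|=1$, and apply (5) with

$$r=\max\big(s+\epsilon,\,1/(48L)\big)\le1.$$

Since $T_K\ge c\ell^{-1/2}$, the term $n^{-1/5}$ in (5) is negligible.

Write $F_0=P+H$, where $P$ is the projection on Hermite degrees at most $J$. Then $\|H\|_2^2\le1+n\rho^J\le2$. Put $A=100\cdot9^J=\Lambda^{o(1)}$.

*Case 1: $\|P\|_2\ge A$.* Hypercontractivity and Paley–Zygmund give $\mathbb P[|P|\ge A/2]\ge\frac9{16}9^{-J}$. Also $\mathbb P[|H|\ge A/4]\le32/A^2$. Thus $|F_0|\ge A/4$ with probability at least $\frac129^{-J}$. Since $A\le\sqrt\Lambda$, the expectation in (5) exceeds $12$, which is more than $\sqrt{2T_K}$.

*Case 2: $\|P\|_2<A$.* Now $\|F_0\|_2\le2A$, so the last term of (7) is at most $\Lambda^{-1/2+o(1)}=o(\sqrt{T_K})$. It remains to bound $\|F_0\|_1/r$.

If $r=1/(48L)$, this ratio is at least $2$ by Lemma 5. Otherwise $s=(1-o(1))r$, because $\epsilon L\to0$. Use (10) with $S=[n]$ for real weights, and with $S=\{i:\gamma_i>0\}$ for nonnegative weights. In both cases $\sum_{i\in S}a_i\gamma_i\ge a\cdot\gamma$, and the error terms in (10) are $o_P(\ell^{-3/2})$. Hence

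$$\|F_0\|_1/r\ge(1-o(1))\sqrt{T_K\,n/\nu}-o_P(\ell^{-1/2}).$$

The ratio $n/\nu$ tends to $1$ or $2$, respectively. All estimates are uniform in $a$. ∎

## Appendix D. Analytical construction of the optimal weights

Keep $K$ and $\psi=(\psi_i)_{i\le n}$ as in C.2, and put $D_K=\sum_{k<K}B_k$. Let $Y_i\in\mathbb R^{D_K}$ list the values at $v_i$ of an orthonormal basis of the odd harmonics of degree below $K$. Then $\mathbb EY_iY_i^\top=I$, and $|Y_i|^2=D_K$ by the addition formula.

Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $Y_i^\top$. If $\Pi a=0$, the low harmonics cancel and $F_0=a\cdot\psi$.

**Proposition 9.** *If $D_K\ll n$, there are weights $a$ and a random variable $X\ge0$ such that*

$$R(a)\le(1+o_P(1))X+n^{-1/5},\qquad\mathbb EX\le(1+o(1))\sqrt{T_K}.$$

*If $D_K\log n\ll n$, the same holds with $2T_K$ in place of $T_K$, for weights that are nonnegative with probability tending to one.*

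*Proof.* The ratio $\|F_0\|_1/s$ is invariant under rescaling of $a$. Thus (4) gives $R(a)\le(1+o(1))\|F_0\|_1/s+n^{-1/5}$ whenever $s/|a|$ is bounded below by a positive constant.

*Real weights.* Take $a=(I-\Pi)\gamma$. Since $\mathbb E|\Pi\gamma|^2\le D_K$, we have $|a|\simeq\sqrt n$ and $s\simeq\kappa\sqrt n$. Given $z$ and the $v_i$, the variable $F_0(z)=\gamma\cdot(I-\Pi)\psi(z)$ is centered Gaussian with variance at most $|\psi(z)|^2$. Hence $\mathbb E\|F_0\|_1\le\kappa\sqrt{n\tilde T_K}$. Take $X=\|F_0\|_1/(\kappa\sqrt n)$.

*Nonnegative weights.* Put $\delta=(D_K\log n/n)^{1/4}$ and $q_i=(\gamma_i)_++\delta$, and take $a=(I-\Pi)q$.

We may generate $v_i$ as $\zeta_iv_i'$, where the uniform signs $\zeta_i$, the uniform directions $v_i'$ and $\gamma$ are independent. Let $Z=\operatorname{diag}(\zeta)$. By oddness, $\Pi=Z\Pi'Z$ and $\psi=Z\psi'$, where primes refer to the $v_i'$. Therefore

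$$\Pi q=Z\Pi'(Zq),\qquad F_0=(Zq)\cdot(I-\Pi')\psi'.$$

The entries of $Zq$ are independent, symmetric and uniformly subgaussian, and they are independent of the $v_i'$.

The matrix Chernoff bound [17] gives $\sum_iY_iY_i^\top\succeq\frac n2I$ with probability at least $1-D_Ke^{-n/(8D_K)}\to1$. On this event $\Pi'_{ii}=\Pi_{ii}\le2D_K/n$ for all $i$. A subgaussian union bound gives $\max_i|(\Pi q)_i|=O_P(\delta^2)$. Thus $a\ge0$ with probability tending to one. Also $|a|\simeq\sqrt{n/2}$ and $s\simeq\kappa\sqrt n/2$.

Each $\zeta_i(\gamma_i)_+$ is distributed as a standard Gaussian times an independent Bernoulli$(\frac12)$ variable. Conditioning on these Bernoulli variables and using Jensen's inequality gives $\mathbb E|Zq\cdot y|\le(\kappa/\sqrt2+\delta)|y|$ for every fixed $y$. Hence $\mathbb E\|F_0\|_1\le(\kappa/\sqrt2+\delta)\sqrt{n\tilde T_K}$. Take $X=2\|F_0\|_1/(\kappa\sqrt n)$. ∎

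## Appendix E. Proof of Theorems 1 and 2

If $X\ge0$, $X\ge1-o_P(1)$ and $\mathbb EX\le1+o(1)$, then $\mathbb E(1-X)_+\to0$, and so $\mathbb E|X-1|\to0$. Matching bounds of the forms in Propositions 8 and 9 therefore imply convergence in probability.

Splitting the sum in (2) at any odd $K$ gives

$$\tau\ge T_K(1-n/B_K),\qquad\tau(1-D_K/n)\le T_K.\tag{11}$$

Every sequence satisfying (H) has a subsequence in one of the three regimes below, so it suffices to treat each of them. Theorem 2 concerns only the first two.

### E.1 Plateaus

Let $d^{K-2}\ll n\ll d^K$ with $K$ fixed. Then $\ell=O(1)$ and $D_K\ll n\ll B_K$. By (11), $\tau\to T_K$. Propositions 8 and 9 apply with this $K$, and the extra hypothesis of Theorem 2 ensures $D_K\log n\ll n$.

### E.2 Superpolynomial ensembles

Let $\ell\to\infty$, and let $k_0$ be the least odd integer with $B_{k_0}\ge n$. For $k=O(\ell)$ we have $\log B_k=k\log(d/k)+O(k)$ and $B_{k+2}/B_k\ge d$. Hence

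$$k_0\sim\ell,\qquad n/B_{k_0+2}\le1/d,\qquad D_{k_0-2}\le2n/d.$$

Apply Proposition 8 with $K=k_0+2$ and Proposition 9 with $K=k_0-2$. By (8) and (11), the quantities $T_{k_0\pm2}$ and $\tau$ are all asymptotic to $(2/\pi)^{3/2}\ell^{-1/2}$.

### E.3 Transitions

Let $n/B_K\to\theta\in(0,\infty)$ for a fixed odd $K\ge3$. For $T>0$, let $\tau[T]$ be the positive root $y$ of

$$\frac{p_K}{y+\theta p_K}+\frac Ty=1.\tag{12}$$

In (2), the degrees below $K$ contribute at most $D_K/n\to0$. Dominated convergence and monotonicity give $\tau\to\tau[T_{K+2}]$.

Fix $K_1\in\{K+2,K+4,\dots\}\cup\{\infty\}$. Now let $\psi_i$ be the part of $f_i$ in degrees $K$ to $K_1$. With $\mathbf Q_k=(Q_k(v_i\cdot v_j))_{ij}\succeq0$, define

$$\mathbf G=\sum_{K\le k\le K_1}\tilde p_k\mathbf Q_k,\qquad M=\Big(\tilde p_K\mathbf Q_K+\sum_{K<k\le K_1}\tilde p_k\,I\Big)^{-1}.$$

Then $\mathbf G$ is the Gram matrix of the $\psi_i$. We have $\|M\|_{\rm op}=O(1)$ and $M_{ii}\ge1/(M^{-1})_{ii}\ge1$. As in (9),

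$$\mathbb E\|\mathbf G\|_F^2\le n+n^2/B_K=O(n),\qquad\mathbb E\|\mathbf G-M^{-1}\|_F^2\le n^2/B_{K+2}=o(n).\tag{13}$$

Misiakiewicz [18, §1.1.1] proved that, for independent uniform points on the sphere with $n/B_K\to\theta$, the empirical spectral distribution of $\mathbf Q_K$ converges to the Marchenko–Pastur law of ratio $\theta$. The equation for the Stieltjes transform of that law is equivalent to (12). Together with (13), it gives

$$\operatorname{tr}M\simeq n/\tau_1,\qquad\mathbb E\operatorname{tr}(M\mathbf GM)\sim n/\tau_1,\qquad\text{where }\tau_1=\tau\Big[\sum_{K<k\le K_1}p_k\Big]\le1.\tag{14}$$

*Lower bound.* Take $K_1$ finite; constants may depend on it. Put $y(z)=M\psi(z)$, and apply Lemma 7 with

$$g_i=y_i\big/\sqrt{\mathbb E\operatorname{tr}(M\mathbf GM)}.$$

By rotation invariance, $\mathbb E\sigma(z)^2=1$ for each $z$. By (13), $\|\Gamma\|_2\le Cn^{-1}\|M\mathbf GM\|_F=O_P(n^{-1/2})$.

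To bound the variance of $\sigma^2$, delete the point $v_i$. By the Schur complement formula, this replaces $y$ by $y-(y_i/M_{ii})Me_i$. It therefore changes $|y|^2$ by at most $C(y_i^2+(My)_i^2)$. The Efron–Stein inequality, followed by hypercontractivity in $\hat z$, gives

$$\mathbb E_z\operatorname{Var}_v|y|^2\le C\,\mathbb E\sum_i\big(\|y_i\|_2^4+\|(My)_i\|_2^4\big)\le C\,\mathbb E\big(\|M\mathbf GM\|_F^2+\|M^2\mathbf GM^2\|_F^2\big)=O(n).$$

Thus $\|\sigma^2-1\|_2=O_P(n^{-1/2})$. Both $\Gamma$ and $\sigma^2-1$ are polynomials of bounded degree in their spherical variables. Hypercontractivity, applied in each variable, gives the same bounds in $L^3$.

Finally, $(\langle h,f_i\rangle)_i=(1+o(1))\sqrt{\tau_1/n}\,\mathbf GM\gamma$, and $|\mathbf GM\gamma-\gamma|=o_P(\sqrt n)$ by (13). Lemma 7 yields, uniformly over unit vectors $a$,

$$\|F_0\|_1\ge\sqrt{\tau_1}\,s-o_P(1)-O_P(n^{-1/2})\|F_0\|_2.$$

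Use this in place of (10) in the proof of Proposition 8, where now $\ell=O(1)$. We obtain $\min_aR(a)\ge\sqrt{\tau_1}-o_P(1)$. As $K_1\to\infty$, we have $\tau_1\to\tau[T_{K+2}]$.

*Upper bound.* Take $K_1=\infty$ and $a=(I-\Pi)M\gamma$, with $\Pi$ as in Appendix D. Then $|a|\le C|\gamma|$ and $a\cdot\gamma=\operatorname{tr}M+o_P(n)$, so $s\simeq\kappa\sqrt n/\tau_1$.

The variable $F_0=\gamma\cdot M(I-\Pi)\psi$ is conditionally Gaussian. By (13),

$$\mathbb E|\Pi\psi|^2=\mathbb E\operatorname{tr}(\Pi\mathbf G)\le\sqrt{D_K}\,\mathbb E\|\mathbf G\|_F=o(n).$$

By (14), $\mathbb E|M\psi|^2\sim n/\tau_1$. Hence $\mathbb E\|F_0\|_1\le(1+o(1))\kappa\sqrt{n/\tau_1}$. Inequality (4) now gives the conclusion of Proposition 9 with $\tau[T_{K+2}]$ in place of $T_K$. This completes both proofs. ∎

## Appendix F. Perceptron pairing

We prove the upper bound in Theorem 4. Discard the last perceptron if $n$ is odd, and put $\delta=n^{-1/(d-2)}$.

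If $k\ge2$ points of $\mathbb S^{m-1}$ have minimum distance $r$, the balls of radius $r/2$ around them are disjoint and lie in a shell of width $r$. Comparing volumes gives $k(r/2)^m\le mr2^{m-1}$, so $r\le8k^{-1/(d-2)}$. Repeatedly removing a closest pair therefore matches the $v_i$ with total length at most $Cn\delta$. This matching is independent of $b$. For each pair $\{i,j\}$, set

$$a_i=-a_j=\operatorname{sign}(b_i-b_j).$$

Fix the $v_i$ and $x=(t,z)$. By symmetry, assume $t>0$. Put $q_i=\mathbb P_b[tb_i>|v_i\cdot z|]\le\frac12$, which is the probability that perceptron $i$ changes sign between $(0,z)$ and $x$. Since the $b_i$ are i.i.d., continuous and symmetric,

$$\mathbb E_b\big[a_i\operatorname{sign}(v_i\cdot z+tb_i)\big]=2q_i(1-q_i)\ge q_i.$$

Different pairs contribute independently to $F_t(z)$. The contribution of $\{i,j\}$ has second moment at most $4(\mathbf 1[f_i(z)\ne f_j(z)]+q_i+q_j)$. Let $N$ count the pairs with $f_i(z)\ne f_j(z)$, and let $\Sigma=\sum_iq_i$. Chebyshev's inequality gives

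$$\mathbb P_b[F_t(z)\le0]\le4(N+\Sigma)/\Sigma^2.$$

Now average over the $v_i$ and $\hat z$, keeping $\vartheta=\arctan(t/|z|)$ fixed. Given $x$, the $q_i$ are i.i.d. with mean $\vartheta/\pi$. Thus $\Sigma\ge n\vartheta/(2\pi)$ except with probability at most $C/(n\vartheta)$. A uniform $\hat z$ separates a pair with probability equal to its angle divided by $\pi$, so $\mathbb EN\le Cn\delta$. The density of $\vartheta$ is at most $C\sqrt d$. Therefore

$$\mathbb E\operatorname{err}(a)\le C\sqrt d\int_0^{\pi/2}\min\Big(1,\frac\delta{n\vartheta^2}+\frac1{n\vartheta}\Big)\,d\vartheta\le C\sqrt d\,\Big(\sqrt{\frac\delta n}+\frac{\log n}n\Big).$$

Since $\delta\ge n^{-1/4}$, the second term is at most a constant times the first. This proves the bound. ∎
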